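# Speed Limits of Learning Control for Nonlinear Time-Varying Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven iterative learning control (ILC) achieves perfect tracking for unknown nonlinear time-varying systems with bounded partial derivatives and an input gain in an interval $[a,b]$, $0<a<b$. This paper determines how fast it can do so, for noise-free single-input single-output systems with a fixed trial length $T$ and known bounds on the derivatives and on the desired input. Over all deterministic laws, including those with unlimited memory and current-trial feedback, the smallest worst-case input and tracking errors at iteration $k$ have exact order $k^{T-1}\rho^k$, where $\rho=(b-a)/(2b)$. An explicit second-order law attains this order. When past inputs do not enter the plant equation, the law also attains the exact leading constant of the input error. The lower bound comes from a game played on dynamical linearizations and analyzed with nonnegative matrices. Determinism is essential: a random dither gives a mean rate strictly below $\rho$, although no randomized law has a mean rate below $\rho/(2-\rho)$.

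## I. Introduction

A system that repeats a task produces data from which its input can be improved, even when no model is available. Iterative learning control (ILC) is built on this observation [2], [3]. Each iteration is a physical experiment, so the number of iterations needed for a given accuracy is a basic measure of a learning law.

Meng and Zhang [1] consider unknown nonlinear time-varying systems with bounded partial derivatives and an input gain of fixed sign. They combine an extended dynamical linearization with a high-order adaptive law, and prove boundedness and perfect tracking by induction over time. This paper asks how much faster any law could be on their class of systems.

Three lines of work bear on the question. The first constructs convergent laws for nonlinear plants. Examples are data-driven optimal ILC [1], [4], exponentially stable repetitive processes [5], and recent adaptive and dither-based designs [6], [7]. These results concern particular laws.

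The second line optimizes within a family of laws. Xu and Tan [8] pose a min-max problem for linear first-order and high-order ILC (see [9] for objections to their proofs). The best constant first-order gain gives the contraction factor $(b-a)/(b+a)$. Such comparisons do not constrain nonlinear laws.

The third line allows every algorithm. For a trial with one time step, ILC is the search for a root of a function with slopes in $[a,b]$. Optimal searches were studied by Chernous'ko [10] and, in the equivalent setting of scalar contractions, by Sikorski and Woźniakowski [11]. A recent version with mixed measurement errors is [12, Theorem H.2]. The midpoint rule and the factor $\rho=(b-a)/(2b)$ belong to this scalar theory and are not claimed here. Limits for all feedback laws are also known in scalar adaptive control [13], [14].

For longer trials, the errors at early times perturb the measurements at later times. These perturbations are produced by the learning process, and a law can shape or even cancel them. Scalar results with a prescribed noise level therefore do not give a lower bound on their effect. To our knowledge, the minimax error has not been determined for any $T\ge2$. For noise-free systems with known bounds and fixed $T$, we make three contributions.

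1. We prove that every deterministic law has worst-case input and tracking errors of order at least $k^{T-1}\rho^k$. Each step of the induction over time thus costs a full factor of $k$.
2. We give a second-order law that attains this order. If the plant equation contains no past inputs, it attains the sharp leading constant of the input error. Its rate is below $1/2$ for every $b/a$, whereas the rate of the algorithm of [1], at any fixed order and under its selection condition, tends to $1$ as $b/a\to\infty$.
3. We show that a randomized law strictly improves the rate $\rho$ in the mean, and that no randomized law improves it by a factor of two.

Section II states the problem and Section III presents the law. Section IV contains the upper and lower bounds, and Section V treats randomization. Section VI gives the comparison with [1], and Section VII concludes. The lemmas are proved in the appendices.

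*Notations:* Let $\mathbb Z_+=\{0,1,\dots\}$, $\mathbb Z_T=\{0,\dots,T\}$ and $x_+=\max\{x,0\}$. We set $\operatorname{sgn}0=1$ and $0^0=1$. The norm $\|\cdot\|_\infty$ is the maximum over one trial. A box is a product of compact intervals, possibly single points. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $T$ and the derivative bounds.

## II. Problem Statement

Consider the system of [1], written as

$$
\begin{aligned}
y_k(t+1)&=f_t\big(p_k(t),u_k(t)\big),\qquad t\in\mathbb Z_{T-1},\ k\in\mathbb Z_+,\\
p_k(t)&=\big(y_k(t),\dots,y_k(t-l),u_k(t-1),\dots,u_k(t-n)\big).
\end{aligned}\tag{1}
$$

The input and output are scalar, $y_k(0)$ is a known constant, and $y_k(i)=u_k(i)=0$ for $i<0$. The functions $f_t$ are unknown.

**(A1)** Each $f_t(p,u)$ is continuously differentiable, with $a\le\partial f_t/\partial u\le b$ and $0<a<b$. Its partial derivatives in the output entries of $p$ have modulus at most $L>0$. Those in the input entries have modulus at most $M$, where $M>0$ if $n\ge1$ and $M=0$ if $n=0$.

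Let $y_d(1),\dots,y_d(T)$ be a reference, and set $y_d(i)=y_k(i)$ for $i\le0$. Put $e_k=y_d-y_k$. Each $f_t(p,\cdot)$ is a bijection of $\mathbb R$, so a unique input $u_d$ produces $y_d$. Let $p_d(t)$ be the corresponding value of $p_k(t)$.

**(A2)** $\|u_d-\bar u\|_\infty\le r$ for a given input $\bar u$ and a given $r>0$.

A *deterministic law* chooses $u_k(t)$ as an arbitrary function of the given constants, $\bar u$, $y_d$ and all earlier measurements. These include $y_k(0),\dots,y_k(t)$ from the current trial.

**Problem Statement.** Determine, as $k\to\infty$,

$$
E_k^u=\inf_{\text{laws}}\ \sup_{\text{plants}}\|u_k-u_d\|_\infty,\qquad
E_k^y=\inf_{\text{laws}}\ \sup_{\text{plants}}\|e_k\|_\infty ,
$$

where the laws are deterministic and the plants satisfy (A1) and (A2).

The answer involves the constants

$$
\tau=T-1,\quad \kappa=\frac ba,\quad \rho=\frac{b-a}{2b},\quad \Gamma=L+\frac Ma,\quad
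s_-=\frac{a(L+M/b)}{b\rho},\quad s_+=\frac{a\Gamma}{b\rho}.
$$

Note that $1-2\rho=a/b$, and that $s_-=s_+$ when $n=0$.

*Remark 1.* The class of [1] is obtained with $a=\beta_{\underline f}$ and $b=L=\beta_{\overline f}$, together with $M=\beta_{\overline f}$ if $n\ge1$. Assumption (A2) only fixes a scale, since every plant in that class satisfies it for some $r$.

## III. Interval-Based Second-Order ILC

The design linearizes the plant between the current trial and the desired trajectory. Let $v_k(t)=|e_k(t+1)|$, and define recursively in $t$

$$
\eta_k(t)=L\sum_{i=1}^{l+1}v_k(t-i)+\frac Ma\sum_{j=1}^{n}\big[v_k(t-j)+\eta_k(t-j)\big],\tag{2}
$$

where $v_k$ and $\eta_k$ vanish at negative times. Then $\eta_k$ is computed from $e_k$ alone, and

$$
\eta_k(t)\le\Gamma\sum_{j=0}^{t-1}\big[v_k(j)+\eta_k(j)\big].\tag{3}
$$

Put $\phi_t(u)=y_d(t+1)-f_t(p_d(t),u)$. This function has slopes in $[-b,-a]$ and vanishes at $u_d(t)$.

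**Lemma 1.** *Under (A1), for arbitrary inputs, $|e_k(t+1)-\phi_t(u_k(t))|\le\eta_k(t)$. Consequently,*

$$
e_k(t+1)=\theta\,[u_d(t)-u_k(t)]+\chi\quad\text{for some }\theta\in[a,b],\ |\chi|\le\eta_k(t),\tag{4}
$$

$$
a|u_d(t)-u_k(t)|\le v_k(t)+\eta_k(t)\le(1+\Gamma)^t\|e_k\|_\infty .\tag{5}
$$

*Proof.* See Appendix A.

By (4), each trial confines $u_d(t)$ to an interval. The following law keeps such an interval, of half-width $h_k(t)$, and applies its midpoint.

**Algorithm 1: Interval-Based ILC**

**(S1)** Set $u_0=\bar u$ and $h_0(t)=r$ for all $t$.

**(S2)** Run trial $k$ and compute $\eta_k$ from (2). For each $t$, with $v=v_k(t)$ and $\eta=\eta_k(t)$, set

$$
\underline d_k(t)=\min\Big\{\frac{v-\eta}{a},\frac{v-\eta}{b}\Big\},\qquad
\overline d_k(t)=\min\Big\{h_k(t),\frac{v+\eta}{a}\Big\}.
$$

**(S3)** Update as follows, and return to (S2) with $k+1$:

$$
u_{k+1}(t)=u_k(t)+\operatorname{sgn}\big(e_k(t+1)\big)\frac{\underline d_k(t)+\overline d_k(t)}2,\qquad
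h_{k+1}(t)=\frac{\overline d_k(t)-\underline d_k(t)}2 .
$$

**Lemma 2.** *Under (A1) and (A2), Algorithm 1 gives $|u_k(t)-u_d(t)|\le h_k(t)$. Moreover, at each $t$,*

$$
h_{k+1}\le\rho\max\Big\{h_k,\frac{2\eta_k}{a}\Big\}+\frac{\eta_k}{b},\qquad
v_k\le bh_k+\eta_k,\qquad
v_k\le b(h_k-2h_{k+1})+\kappa\eta_k.\tag{6}
$$

*Proof.* See Appendix B.

*Remark 2.* Step (S3) implies, for $k\ge1$,

$$
h_k(t)=\operatorname{sgn}\big(e_{k-1}(t+1)\big)\,[u_k(t)-u_{k-1}(t)]-\underline d_{k-1}(t).
$$

Hence $u_{k+1}$ is a fixed function of $u_k,u_{k-1},e_k,e_{k-1}$. Algorithm 1 is therefore a second-order feedforward law without a parameter estimator. Unlike the algorithm of [1], it uses the lower bound $a$. Any positive underestimate of $a$ still gives $\rho<1/2$.

## IV. Minimax Convergence Results

### A. Convergence of Interval-Based ILC

**Theorem 1.** *Let (A1) and (A2) hold, and put $Q=\kappa(5+12\Gamma)$. For all $k\in\mathbb Z_+$ and $t\in\mathbb Z_{T-1}$, Algorithm 1 satisfies*

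$$
|u_k(t)-u_d(t)|\le r\rho^k\frac{(s_+k+Qt)^t}{t!},\qquad
|e_k(t+1)|\le 2br\rho^k\frac{(s_+k+Qt)^t}{t!}.
$$

A single tracking error can be as large as $bh_k$. The last inequality in (6) shows, however, that any excess over $ah_k$ is paid for by a shorter interval. This is why $s_+$ contains $aL$ rather than $bL$, which is needed for the sharp constant.

*Proof of Theorem 1.* Write $s=s_+$. Let $W_k$, $H_k$ and $G_k$ be $h_k$, $\eta_k$ and $v_k+\eta_k$, each divided by $r\rho^k$. Since $2b\rho=b-a$, (6) becomes

$$
W_{k+1}\le\max\{W_k,2H_k/a\}+H_k/(b\rho),\tag{7}
$$

$$
G_k\le bW_k+2H_k,\qquad G_k\le aW_k+2b\rho(W_k-W_{k+1})+(\kappa+1)H_k.\tag{8}
$$

Put $B_t(x)=(sx+Qt)^t/t!$ and $B_{-1}=0$. For $t\ge1$, integration gives

$$
B_t(k)\ge s\int_0^{k+Q/s}B_{t-1}(x)\,dx\ge s\sum_{j<k}B_{t-1}(j)+QB_{t-1}(k).\tag{9}
$$

As $Q\ge2$, it follows that $B_t(k)\ge1$ and $\sum_{i=0}^tB_i(k)\le2B_t(k)$. We prove by induction on $t$ that, for all $k$,

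$$
W_k(t)\le B_t(k),\quad G_k(t)\le2bB_t(k),\quad
\sum_{j<k}G_j(t)\le a\sum_{j<k}B_t(j)+(\kappa+3)b\rho B_t(k).\tag{10}
$$

*Step i): Let $t=0$.* Here $H_k=0$, so (7) gives $W_k\le1$. The other two claims follow from (8), the last by telescoping.

*Step ii): Let $t\ge1$, and assume (10) at all earlier times.* By (3),

$$
H_k(t)\le4b\Gamma B_{t-1}(k),\qquad H_k(t)\le\Gamma G_k(t-1)+4b\Gamma B_{t-2}(k).\tag{11}
$$

Sum the second inequality. Using (10), the bound $s\sum_{j<k}B_{t-2}(j)\le B_{t-1}(k)$, and $\Gamma/s=\kappa\rho$, we obtain

$$
\frac1{b\rho}\sum_{j<k}H_j(t)\le s\sum_{j<k}B_{t-1}(j)+\big[(\kappa+3)\Gamma+4\kappa\big]B_{t-1}(k)\le B_t(k).\tag{12}
$$

Iterating (7) and using (11), (12) and (9) gives

$$
\begin{aligned}
W_k(t)&\le\max\{1,8\kappa\Gamma B_{t-1}(k)\}+\frac1{b\rho}\sum_{j<k}H_j(t)\\
&\le s\sum_{j<k}B_{t-1}(j)+\big[1+4\kappa+(9\kappa+3)\Gamma\big]B_{t-1}(k)\le B_t(k).
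\end{aligned}
$$

Next, $2H_k(t)\le8b\Gamma B_t(k)/Q\le bB_t(k)$, so (8) gives $G_k(t)\le2bB_t(k)$. Finally, sum the second inequality in (8). The telescoping part is at most $2b\rho$, and by (12) the last part is at most $(\kappa+1)b\rho B_t(k)$. This proves (10), and the theorem follows with Lemma 2. ∎

### B. A Lower Bound for All Deterministic Laws

**Theorem 2.** *For every deterministic law and every $K\in\mathbb Z_+$, the supremum of $\|u_K-u_d\|_\infty$ over the plants satisfying (A1) and (A2) is at least*

$$
r\rho^K\max\Big\{1,\ \frac{s_-^{\tau}}{\tau!}\big[K-\tau-\kappa\tau^2\ln(1+s_-K)\big]_+^{\tau}\Big\}.\tag{13}
$$

*This remains true if all $f_t$ are required to be infinitely differentiable.*

*Remark 3.* The bound concerns the whole trajectory. A law can freeze the inputs before time $t$ and drive the single error $e_k(t+1)$ to zero as $O(\rho^k)$ by a scalar search. In this way it can remove the perturbation that time $t$ passes to time $t+1$. The proof must therefore show that shielding later times costs too much at earlier times.

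We construct the plant while the law runs, in the manner of [10], [13]. Let $\|p\|_*$ be the weighted $l_1$ norm with weight $L$ on the output entries and $M$ on the input entries. For $z=(p,u)$, define the subadditive function

$$
N(z)=\|p\|_*+\max\{au,bu\}.
$$

A *record* is a pair $(z,y)$. Two records $(z,y)$ and $(z',y')$ are *compatible* if

$$
-N(z'-z)\le y-y'\le N(z-z').
$$

This says that they admit a dynamical linearization whose coefficients obey the bounds in (A1). A finite set of pairwise compatible records is *consistent*. The next lemma shows that consistent data come from a smooth plant, up to an arbitrarily small change of the bounds.

**Lemma 3.** *Let $a<a'<b'<b$ and $0<\vartheta<1$. If a set of records is consistent for the constants $(a',b',\vartheta L,\vartheta M)$, then it is interpolated by a $C^\infty$ function satisfying (A1).*

*Proof.* This uses McShane's extension [15]. See Appendix C.

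Fix a target value $y^*$, a box $P$ of vectors $p$, and an interval $I$. A consistent set *admits* $P\times I$ if every record $((p^*,\zeta),y^*)$ with $p^*\in P$ and $\zeta\in I$ is compatible with all its members.

**Lemma 4.** *Let $R$ admit $P\times I$, where $I$ has half-width $h>0$. Given any $(p,x)$, put*

$$
g=\min\Big\{1,\ \frac{2}{ah}\min_{p^*\in P}\|p-p^*\|_*\Big\}.
$$

*Then there are a value $y$, an interval $I'\subset I$ of half-width $\big(\rho+\frac{ag}{2b}\big)h$, and a consistent set $R'\supset R\cup\{((p,x),y)\}$ admitting $P\times I'$, such that*

$$
|y-y^*|\ge a(1-g)h,\qquad \operatorname{dist}(x,I')\ge\frac ab(1-g)h.\tag{14}
$$

*Proof.* See Appendix D.

Thus a large $g$ may shield the next time step, but it slows the contraction of the present interval. The following lemma accounts for both effects.

**Lemma 5.** *Let $s>0$ and $g_k(t)\in[0,1]$ for $t\in\mathbb Z_\tau$, with $g_k(0)=0$. Define $W_0(t)=1$ and*

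$$
W_{k+1}(t)=\Big(1+\frac{g_k(t)}{\kappa-1}\Big)W_k(t).\tag{15}
$$

*Suppose that, whenever $t\ge1$ and $g_k(t)<1$,*

$$
W_{k+1}(t)\ge W_k(t)+s\,[1-g_k(t-1)]\,W_k(t-1).\tag{16}
$$

*Then $\max_tW_K(t)\ge\frac{s^\tau}{\tau!}\big[K-\tau-\kappa\tau^2\ln(1+sK)\big]_+^\tau$ for every $K$.*

*Proof.* See Appendix E.

*Proof of Theorem 2.* We carry out the construction with slightly stricter constants, as in Lemma 3, and keep the same symbols for them. Since (13) is continuous in these constants, it suffices to let them tend to the original ones at the end.

*Step i): Answering the law.* For each $t$, maintain an interval $I(t)$, initially $[\bar u(t)-r,\bar u(t)+r]$, and a set $R(t)$, initially empty. Put $I(i)=\{0\}$ for $i<0$ and

$$
P(t)=\{(y_d(t),\dots,y_d(t-l))\}\times I(t-1)\times\dots\times I(t-n),
$$

always using the current intervals. We maintain the property that $R(t)$ admits $P(t)\times I(t)$ for the target $y_d(t+1)$.

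When the law selects $u_k(t)$, apply Lemma 4 to $(p_k(t),u_k(t))$. Return $y$ as $y_k(t+1)$, and replace $R(t),I(t)$ by $R',I'$. The boxes at later times can only shrink, so the property is preserved at every time.

*Step ii): Sizes of the intervals.* Let $h_k(t)$ be the half-width of $I(t)$ at the start of trial $k$. Let $g_k(t)$ be the number $g$ used at $(k,t)$, and put $W_k(t)=h_k(t)/(r\rho^k)$. Since $a/(2b\rho)=1/(\kappa-1)$, equation (15) holds. Also $g_k(0)=0$, because $p_k(0)\in P(0)$.

Let $t\ge1$ and $g_k(t)<1$. Then $ag_k(t)h_k(t)/2$ is the distance from $p_k(t)$ to $P(t)$. The interval $I(t-1)$ has already been updated in this trial, so (14) gives

$$
\begin{aligned}
\frac a2g_k(t)h_k(t)&\ge L|e_k(t)|+M\operatorname{dist}\big(u_k(t-1),I(t-1)\big)\\
&\ge a\Big(L+\frac Mb\Big)[1-g_k(t-1)]\,h_k(t-1).
\end{aligned}
$$

Dividing by $br\rho^{k+1}$ yields (16) with $s=s_-$. By Lemma 5 and $W_K\ge1$, there is a time $t^*$ at which $h_K(t^*)$ is at least (13).

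*Step iii): Choosing the plant.* Continue to answer in trial $K$ until the law has selected $u_K(t^*)$. This does not change $I(t^*)$. Let $u_d(t^*)$ be an endpoint of $I(t^*)$ farthest from $u_K(t^*)$, and choose any $u_d(t)\in I(t)$ at the other times.

For each $t$, the set $R(t)$ stays consistent when the record $((p_d(t),u_d(t)),y_d(t+1))$ is added. Let $f_t$ interpolate the enlarged set, by Lemma 3. The resulting plant is smooth, satisfies (A1), and has desired input $u_d$, so it satisfies (A2). Because the law is deterministic, running it on this plant reproduces every selection and answer above. Hence $|u_K(t^*)-u_d(t^*)|\ge h_K(t^*)$. ∎

### C. The Minimax Learning Curve

**Theorem 3.** *Fix $T$ and the bounds in (A1), and consider deterministic laws under (A1) and (A2).*

1. *For all $l$ and $n$, both $E_k^u$ and $E_k^y$ are $\Theta(r\,k^{T-1}\rho^k)$ as $k\to\infty$. Algorithm 1 attains this order.*
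2. *If $n=0$, then*
$$
E_k^u=\frac{r\rho^k}{(T-1)!}\Big(\frac{2aL}{b-a}\,k\Big)^{T-1}\Big[1+O\Big(\frac{\ln k}{k}\Big)\Big],
$$
*and the worst-case input error of Algorithm 1 has the same expansion.*
3. *For either error, the first $k$ at which the minimax error is at most $\varepsilon$ is*
$$
\frac{\ln(r/\varepsilon)+(T-1)\ln\ln(r/\varepsilon)}{\ln(1/\rho)}+O(1),\qquad\varepsilon\to0.
$$
*If $n=0$ and $\varepsilon$ is small enough, Algorithm 1 guarantees input error at most $\varepsilon$ no more than one trial later than the best law designed for that $\varepsilon$.*

*Proof.* Theorems 1 and 2 give

$$
s_-^\tau\Big[1-O\Big(\frac{\ln k}k\Big)\Big]\le\frac{\tau!\,E_k^u}{rk^\tau\rho^k}\le s_+^\tau\Big[1+O\Big(\frac1k\Big)\Big].\tag{17}
$$

Theorem 1 also bounds $E_k^y$ from above, and (5) gives $E_k^y\ge a(1+\Gamma)^{-\tau}E_k^u$. This proves 1). For $n=0$ we have $s_-=s_+=2aL/(b-a)$, which proves 2).

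Both minimax errors are positive for every $k$, so the first index in 3) tends to infinity as $\varepsilon\to0$. Taking logarithms in 1) gives its expansion. For $n=0$, the worst-case input error of Algorithm 1 at iteration $k+1$ is $(\rho+o(1))E_k^u$, which is less than $E_k^u$ for large $k$. ∎

*Remark 4.* These are worst-case statements. The hard plant depends on the law and on $K$, and its second derivatives are not uniformly bounded. Faster convergence on an individual plant is therefore not excluded. Theorem 2 shows the polynomial factor only after $K$ exceeds $\tau+\kappa\tau^2\ln(1+s_-K)$. For $n\ge1$, (17) brackets the leading constant but does not determine it.

## V. Randomization Versus the Deterministic Limit

The plant in Theorem 2 is fitted to the exact inputs that the law will choose. We now let the law toss coins, with the plant fixed beforehand, and define

$$
E_k^{\rm ran}=\inf_{\text{randomized laws}}\ \sup_{\text{plants}}\ \mathbb E\|u_k-u_d\|_\infty .
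$$

Randomization is known to help in some other one-dimensional oracle problems [16]. In ILC, dithers have been used to estimate gradients [7]. Here the dither prevents one plant from being worst for two nearby inputs at once.

Define the interval $S(e,\eta)=\{(e-\chi)/\theta:\ |\chi|\le\eta,\ \theta\in[a,b]\}$. By (4), $u_d(t)\in u_k(t)+S(e_k(t+1),\eta_k(t))$. Put $\delta=1/(4\kappa)$, and let $\beta\in[0,1/2]$ be a parameter.

**Algorithm 2: Dithered Interval-Based ILC**

For each $t$, keep an interval $J=[c-h,c+h]$, initially $[\bar u(t)-r,\bar u(t)+r]$. For each block of two trials, draw an independent fair sign $\xi$ and do the following at every $t$. Here $e_i$ and $\eta_i$ denote $e_k(t+1)$ and $\eta_k(t)$ in the $i$th trial of the block.

**(R1)** Apply $x_1=c+\delta\xi h$. Set $J_1=J\cap(x_1+S(e_1,\eta_1))=[c_1-h_1,c_1+h_1]$.

**(R2)** Apply $x_2=c_1+\beta\operatorname{sgn}(e_1)h_1$. Replace $J$ by $J_1\cap(x_2+S(e_2,\eta_2))$, whose half-width is denoted by $h_2$.

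**Theorem 4.** *Let (A1) and (A2) hold. There are $\beta>0$ and $\tilde\rho<\rho$, depending only on $a$ and $b$, such that Algorithm 2 satisfies*

$$
\mathbb E\|u_k-u_d\|_\infty+\mathbb E\|e_k\|_\infty=O(r\tilde\rho^{\,k})
$$

*uniformly over the plants. Conversely, for every $k$,*

$$
E_k^{\rm ran}\ge\frac{r\rho}{\kappa}\Big(\frac{\rho}{2-\rho}\Big)^k.\tag{18}
$$

*Remark 5.* Since $\tilde\rho<\rho$, the dither eventually outweighs the factor $k^{T-1}$ for every fixed $T$. The values of $\beta$ and $\tilde\rho$ come from a compactness argument, and we do not determine the optimal randomized rate.

The proof rests on two scalar facts.

**Lemma 6.** *There are $\beta\in(0,1/2]$, $\mu\in(0,\rho^2)$ and $C>0$, depending only on $a$ and $b$, with the following property. Let $\phi$ have difference quotients in $[-b,-a]$ and a zero in $J$. Then there are numbers $h^+$ and $h^-$, depending only on $\phi$ and $J$, with $(h^++h^-)/2\le\mu h$, such that (R1) and (R2) give*

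$$
h_2\le h^\xi+C(\eta_1+\eta_2)
$$

*whenever $|e_i-\phi(x_i)|\le\eta_i$ for $i=1,2$.*

*Proof.* See Appendix F.

**Lemma 7.** *Inequality (18) holds for $T=1$.*

*Proof.* See Appendix G.

*Proof of Theorem 4.* Let $h^{(i)}(t)$ be the half-width at the start of block $i$. Both inputs of the block lie in this interval, as does $u_d(t)$. Thus $|u_k(t)-u_d(t)|\le2h^{(i)}(t)$, and (4) gives $v_k(t)\le2bh^{(i)}(t)+\eta_k(t)$. Induction on $t$ in (3) then gives $\eta_k(t)\le C_1\sum_{j<t}h^{(i)}(j)$, with $C_1$ independent of the plant and of $i$.

By Lemma 1, we may apply Lemma 6 with $\phi=\phi_t$. The numbers $h^\pm$ are determined before $\xi$ is drawn, so

$$
\mathbb Eh^{(i+1)}(t)\le\mu\,\mathbb Eh^{(i)}(t)+2CC_1\sum_{j<t}\mathbb Eh^{(i)}(j).
$$

The matrix of this recursion is nonnegative and lower triangular, with diagonal entries $\mu$. The upper bound follows for any $\tilde\rho\in(\sqrt\mu,\rho)$.

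For (18), fix $f_t(p,u)=y_d(t+1)+a(u-\bar u(t))$ for $t\ge1$. These times give no information on $f_0$, and Lemma 7 applies. ∎

## VI. Comparison With Optimization-Based Adaptive ILC

At $t=0$, the order-$m$ algorithm of [1] reads

$$
u_k(0)=u_{k-1}(0)+\frac{\gamma_1\hat\theta_k}{\lambda+\gamma_1^2\hat\theta_k^2}\Big[(\gamma_1+\gamma_2)e_{k-1}(1)+\sum_{i=3}^m\gamma_ie_{k-i+1}(1)\Big].
$$

The weights $\gamma_1,\dots,\gamma_m$ are positive, $\gamma_2=0$ if $m=1$, and errors with negative iteration index are zero. The estimate satisfies $0<\hat\theta_k\le\beta_{\hat\theta}$ by [1, Theorem 1]. The selection condition of [1, Theorem 2] is

$$
\gamma_1+\gamma_2>\sum_{i=3}^m\gamma_i,\qquad\lambda>\gamma_1(\gamma_1+\gamma_2)\,b\,\beta_{\hat\theta}.\tag{19}
$$

**Proposition 1.** *Apply this algorithm, with $u_0=\bar u$ and any parameters satisfying (19), to the plant $f_t(p,u)=y_d(t+1)+a(u-\bar u(t)-r)$. Then*

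$$
\|u_k-u_d\|_\infty\ge
\begin{cases}
r(1-1/\kappa)^k=2^k\,r\rho^k,& m\le2,\\
r(1-3/\kappa)^k,& m\ge3\text{ and }\kappa\ge6(m-2).
\end{cases}
$$

*Proof.* Put $x_k=e_k(1)/(ar)$, so that $x_0=1$ and $u_d(0)-u_k(0)=rx_k$. By (19),

$$
x_k=(1-\alpha_k)x_{k-1}-\alpha_k\sum_{i=3}^m\frac{\gamma_i}{\gamma_1+\gamma_2}x_{k-i+1},\qquad0<\alpha_k<1/\kappa.
$$

The first case is immediate. In the second, $q=1-3/\kappa$ satisfies $q^{m-2}\ge1/2$. Suppose $x_j\ge qx_{j-1}$ for all $j<k$. Then $x_{k-1}>0$, and every $x_{k-i+1}$ in the sum is at most $2x_{k-1}$. Hence $x_k\ge(1-3\alpha_k)x_{k-1}\ge qx_{k-1}$. ∎

For fixed $m$ and $T$, large $\kappa$ and $\varepsilon\to0$, the algorithm of [1] thus needs at least a constant times $\kappa\ln(r/\varepsilon)$ trials. Algorithm 1 needs fewer than $\log_2(r/\varepsilon)$.

As an example, take $a=1$, $b=L=10$, $n=0$ and $T=5$. Theorem 1 bounds the input error by $r\,(0.45)^k(20k/9+5000)^4/24$, which is below $10^{-6}r$ at $k=57$. By Proposition 1, the algorithm of [1] with $m\le2$ cannot guarantee this accuracy before $k=132$, for any parameters satisfying (19).

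## VII. Conclusions

For the noise-free class of [1] with known bounds and fixed trial length, perfect tracking can be strengthened to a uniform error bound of order $k^{T-1}\rho^k$, and no deterministic law does better. Two trials of memory suffice. Higher order, parameter estimation and current-trial feedback cannot improve this order, nor the leading constant of the input error when $n=0$. Randomization improves the exponential rate in the mean, by a factor of less than two. The leading constant for $n\ge1$ and the exact randomized rate remain open.

## Appendix A: Proof of Lemma 1

We show by induction on $t$ that $\|p_k(t)-p_d(t)\|_*\le\eta_k(t)$, where $\|\cdot\|_*$ is the norm of Section IV-B. Both sides vanish at $t=0$.

If the inequality holds at $t$, then (A1) gives $|e_k(t+1)-\phi_t(u_k(t))|\le\eta_k(t)$. The mean value theorem for $\phi_t$ gives (4), and hence the first inequality in (5). Using that inequality at the earlier times for the input entries of $p_k(t+1)-p_d(t+1)$, and comparing with (2), proves the claim at $t+1$.

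The second inequality in (5) follows from (3) by induction, since $1+\Gamma\sum_{j<t}(1+\Gamma)^j=(1+\Gamma)^t$. ∎

## Appendix B: Proof of Lemma 2

Fix $t$, omit the indices, and write $h'=h_{k+1}(t)$. Assume $|u_d-u_k|\le h$, which holds at $k=0$. Let $d=\operatorname{sgn}(e)(u_d-u_k)$. By (4), $\theta d\in[v-\eta,v+\eta]$. Thus $\underline d\le d\le\overline d$, which gives $|u_d-u_{k+1}|\le h'$. Equation (4) also gives $v\le bh+\eta$.

If $v\ge\eta$, then $\underline d=(v-\eta)/b$. A minimum is at most any convex combination, so

$$
\overline d\le2\rho h+\frac ab\cdot\frac{v+\eta}a .
$$

Therefore $h'\le\rho h+\eta/b$. If $v<\eta$, then $\underline d=(v-\eta)/a$, and $h'\le\eta/a=\rho(2\eta/a)+\eta/b$. This proves the first inequality in (6).

In both cases $\underline d\ge v/b-\eta/a$. Hence $2h'\le h-v/b+\eta/a$, which is the last inequality in (6). ∎

## Appendix C: Proof of Lemma 3

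For a nonempty consistent set $\{(z_i,y_i)\}$, define

$$
U(z)=\min_i\,[y_i+N(z-z_i)],\qquad V(z)=\max_i\,[y_i-N(z_i-z)].
$$

Consistency and subadditivity of $N$ give $V\le U$, $U(z_i)=y_i$, and

$$
U(z)-U(z')\le N(z-z'),\qquad V(z)-V(z')\le N(z-z').\tag{20}
$$

A record $(z,y)$ is compatible with the set exactly when $V(z)\le y\le U(z)$. In particular, a compatible value exists at every $z$.

Now form $U$ with the stricter constants. Its convolution $U_\epsilon$ with a smooth probability density supported in a ball of radius $\epsilon$ still satisfies (20). The partial derivatives of $U_\epsilon$ therefore obey the stricter bounds, and $U_\epsilon\to U$ uniformly as $\epsilon\to0$.

Distinct compatible records have distinct $z_i$. Choose smooth compactly supported functions $\varphi_i$ with $\varphi_i(z_i)=1$ and $\varphi_i(z_j)=0$ for $j\ne i$. Then

$$
U_\epsilon+\sum_i[y_i-U_\epsilon(z_i)]\varphi_i
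$$

interpolates the records. The gradient of the correction tends to zero uniformly, so (A1) holds for small $\epsilon$. ∎

## Appendix D: Proof of Lemma 4

Translate so that $y^*=0$ and $I=[-h,h]$. The reflection $(p,u,y)\mapsto(p,-u,-y)$ preserves compatibility, so we may assume $x\ge0$. Put

$$
\nu=\frac{agh}2,\qquad w=ah-\nu,\qquad I'=\Big[-h,\,-\frac{w-\nu}b\Big].
$$

Then $w-\nu=a(1-g)h\ge0$. The interval $I'$ lies in $I$, has the stated half-width, and satisfies the second inequality in (14).

Let $p^\circ$ be the coordinatewise projection of $p$ onto $P$. Choose $p'$ on the segment from $p^\circ$ to $p$ with $\|p'-p^\circ\|_*=\nu$. If $g<1$, then $p'=p$. For every $p^*\in P$, each coordinate of $p^*,p^\circ,p',p$ is monotone in this order. Hence

$$
\|p'-p^*\|_*\ge\nu,\qquad\|p-p^*\|_*=\|p-p'\|_*+\|p'-p^*\|_*.\tag{21}
$$

*Step a): An auxiliary record.* Let $z'=(p',0)$. We claim that $(z',w)$ is compatible with $R$. This is trivial if $R$ is empty. Otherwise let $U,V$ be the envelopes of $R$ from Appendix C. Since $R$ admits $P\times I$, we have $U(p^\circ,-h)\ge0\ge V(p^\circ,h)$. Also $N(\pm(p'-p^\circ),-h)=\nu-ah=-w$. By (20), $U(z')\ge w$ and $V(z')\le-w\le w$, which proves the claim.

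*Step b): The targets survive.* Let $z^*=(p^*,\zeta)\in P\times I'$. Then $(w-\nu)/b\le|\zeta|\le h$, so by (21)

$$
-N(z^*-z')\le a|\zeta|-\nu\le w\le b|\zeta|+\nu\le N(z'-z^*).
$$

Thus $(z',w)$ is compatible with $(z^*,0)$.

*Step c): The actual answer.* Let $z=(p,x)$. Choose $y$ so that $(z,y)$ is compatible with $R\cup\{(z',w)\}$, and let $R'$ be $R$ with both new records added. By (21) and $\zeta\le0\le x$,

$$
N(z-z^*)=N(z-z')+N(z'-z^*),\qquad N(z^*-z)=N(z^*-z')+N(z'-z).
$$

Adding the compatibility inequalities for $y-w$ and for $w-0$ shows that $(z,y)$ is compatible with $(z^*,0)$. Hence $R'$ admits $P\times I'$.

If $g<1$, then $p'=p$, and compatibility with $(z',w)$ gives $y\ge w+ax\ge a(1-g)h$. If $g=1$, the first inequality in (14) is trivial. ∎

## Appendix E: Proof of Lemma 5

The case $\tau=0$ is trivial. We may assume $W_K(t)\le(1+sK)^\tau$ for all $t$, since otherwise the conclusion holds. For $g\in[0,1]$,

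$$
\ln\Big(1+\frac g{\kappa-1}\Big)\ge\frac g{\kappa-1+g}\ge\frac g\kappa .
$$

By (15), $\sum_{k<K}g_k(t)\le\kappa\tau\ln(1+sK)$ for each $t$. Define

$$
\omega_k=\Big(1-\sum_{t=1}^\tau g_k(t)\Big)_+,\qquad
\Omega=\sum_{k<K}\omega_k\ge K-\kappa\tau^2\ln(1+sK).
$$

For all $k$ and all $t\ge1$,

$$
W_{k+1}(t)\ge W_k(t)+s\omega_kW_k(t-1).
$$

Indeed, this follows from (16) if $g_k(t)<1$, and $\omega_k=0$ otherwise. Let $Z$ be the $T\times T$ lower shift matrix. The matrices $I+s\omega_kZ$ are nonnegative, so $W_K\ge\prod_{k<K}(I+s\omega_kZ)\mathbf 1$ entrywise. In particular,

$$
W_K(\tau)\ge s^\tau\sum_{k_1<\dots<k_\tau<K}\omega_{k_1}\cdots\omega_{k_\tau}.
$$

Multiplied by $\tau!$, the last sum runs over all ordered tuples of distinct indices. Sum over one index at a time. Excluding the other indices removes at most $\tau$ from $\Omega$, because $\omega_k\le1$. Therefore $W_K(\tau)\ge s^\tau(\Omega-\tau)_+^\tau/\tau!$. ∎

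## Appendix F: Proof of Lemma 6

The case $h=0$ is trivial. By translation and scaling, let $J=[-1,1]$. The admissible functions $\phi$ form a compact set $\mathcal G\subset C[-1,1]$, by the Arzelà–Ascoli theorem. All intervals in (R1) and (R2) contain the zero of $\phi$.

Write $e_i=\phi(x_i)+\chi_i$ with $|\chi_i|\le\eta_i$. For each $\xi$, the half-width $h_2$ is continuous in $(\phi,\beta,\chi_1,\chi_2,\eta_1,\eta_2)$ at every point with $\eta_1=\eta_2=0$. Indeed, if $\phi(x_1)\ne0$, then $\operatorname{sgn}e_1$ is locally constant and all endpoints are continuous. If $\phi(x_1)=0$, continuity follows from $0\le h_2\le h_1\to0$.

Let $H^\xi(\phi,\beta)$ be the value of $h_2$ when $\eta_1=\eta_2=0$, and put $F=(H^++H^-)/2$. Steps a) to c) concern this unperturbed case.

*Step a): One measurement.* Suppose an input $x$ in the current interval gives $e\ge0$, and the right endpoint is at distance $D$ from $x$. The new interval is $[x+e/b,\ x+\min\{D,e/a\}]$. Its half-width is at most $\rho\min\{D,e/a\}$, and equals $\rho D$ only if $e=aD$. The case $e\le0$ is symmetric.

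*Step b): Four equal signs.* Let $\mathcal O$ be the set of $(\phi,\beta)\in\mathcal G\times[0,1/2]$ for which the four errors, from two trials and two values of $\xi$, are all positive or all negative. This set is relatively open. If the errors are positive, then $h_1\le\rho(1-\delta\xi)$ and $h_2\le\rho(1-\beta)h_1$. The negative case is symmetric. Hence $F\le(1-\beta)\rho^2$ on $\mathcal O$.

*Step c): All other cases.* We show that $F(\phi,0)<\rho^2$ if $(\phi,0)\notin\mathcal O$. For $\beta=0$, Step a) gives $h_2\le\rho h_1$.

If the zero of $\phi$ lies in $[-\delta,\delta]$, then $|e_1|\le2b\delta=a/2$. So $h_1\le\rho/2$ and $F\le\rho^2/2$.

Otherwise, by symmetry, both first errors are positive. Then $h_1\le\rho(1-\delta\xi)$ and $F\le\rho^2$. By Step a), equality would force, for both values of $\xi$,

$$
x_2=1-\rho(1-\delta\xi),\qquad|\phi(x_2)|=a\rho(1-\delta\xi).
$$

The two values of $\phi(x_2)$ cannot both be negative, since $\phi$ is decreasing. They cannot have opposite signs, since they would differ by $2a\rho$ while the slope bound allows only $2b\rho\delta=a\rho/2$. If both are positive, then $(\phi,0)\in\mathcal O$. This proves the claim.

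The set $\{(\phi,\beta)\notin\mathcal O:F\ge\rho^2\}$ is thus compact and contains no point with $\beta=0$. It therefore contains no point with $\beta$ sufficiently small. Fix such a $\beta>0$. Together with Step b), this gives $F(\cdot,\beta)<\rho^2$ on $\mathcal G$, so $\mu_0=\max_{\mathcal G}F(\cdot,\beta)<\rho^2$.

*Step d): Perturbations.* Choose $\mu\in(\mu_0,\rho^2)$ and set $h^\xi=H^\xi(\phi,\beta)+\mu-\mu_0$. By the continuity above and compactness of $\mathcal G$, there is $\eta_*>0$ such that $h_2\le h^\xi$ whenever $\eta_1+\eta_2\le\eta_*$. Otherwise $h_2\le1\le(\eta_1+\eta_2)/\eta_*$. Take $C=1/\eta_*$. ∎

## Appendix G: Proof of Lemma 7

By translation and scaling, take $\bar u(0)=y_d(1)=0$ and $r=1$. Following Yao's principle [17], we average over a random plant. We may then condition on the coins of the law and treat it as deterministic.

*Step a): The plant.* Fix $q\in(0,\rho)$ and an integer $D\ge1$, and put $\theta=a/(1-\rho)\in(a,b)$. For independent fair signs $\sigma_1,\sigma_2,\dots$, define

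$$
c_j=\sum_{i=1}^j\sigma_iq^i,\qquad A_j=[c_j-q^j,\ c_j+q^j].
$$

For $j\ge1$, the interval $A_j=c_{j-1}+\sigma_j[0,2q^j]$ lies in the interior of $A_{j-1}$. Prescribe $f(c_j\pm q^j)=\pm\theta q^j$ for $0\le j\le D$, and let $f$ have slope $\theta$ outside $A_0$ and inside $A_D$.

For $1\le j\le D$, the average slopes on the two components of $A_{j-1}\setminus A_j$ are $\theta(1-q)$ and $\theta(1-q)/(1-2q)$. Both lie in $(a,b)$, because $q<\rho$. We can therefore fill each component with a $C^1$ piece whose derivative lies in $[a,b]$ and equals $\theta$ at both ends. Choose these pieces as functions of $\sigma_1,\dots,\sigma_j$ only.

The resulting plant satisfies (A1) and (A2), and its root is $c_D$. Outside the interior of $A_j$, its values depend only on $\sigma_1,\dots,\sigma_j$.

*Step b): Information per trial.* When the law applies $x$, reveal the next unrevealed signs in order, up to and including the first $\sigma_j$ that differs from $\operatorname{sgn}(x-c_{j-1})$. Then $x$ is outside the interior of $A_j$, so the revealed signs determine $f(x)$.

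Given the past, exactly $i\ge1$ signs are revealed with probability $2^{-i}$. The total number $X_k$ revealed in the first $k$ trials therefore has a distribution independent of $D$, and

$$
\mathbb E\,q^{X_k}=\Big(\frac q{2-q}\Big)^k .
$$

The input $u_k(0)$ is determined by the revealed signs. Given these signs, with $X_k=j<D$, the variable $c_D-c_j$ is symmetric and has modulus at least $q^{j+1}(1-2q)$. Hence

$$
\mathbb E|u_k(0)-c_D|\ge q(1-2q)\,\mathbb E\big[q^{X_k}\mathbf 1_{\{X_k<D\}}\big].
$$

The supremum over plants is at least this average. Letting $D\to\infty$ and then $q\to\rho$ gives (18). ∎
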